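\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Strength of Cuts from Integral Lattice-Free Polytopes\\ Relative to Cuts from Fewer Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two equations in free integer variables and nonnegative continuous variables, Basu, Bonami, Cornu\'ejols and Margot showed that cuts from lattice-free triangles with integral vertices improve on the split closure by a factor of at most 2. We study the same question for $n$ equations. Let $\alpha(n,k)$ be the worst-case factor by which cuts from integral lattice-free polytopes improve on the closure of all cuts derived from $k<n$ integer combinations of the equations. We prove that $\log_2\log_2\alpha(n,k)=n-k/2+O(\log n)$. In particular, the cut from one integral simplex can be doubly exponentially stronger than all $(n-1)$-row cuts together. For split cuts, with or without triangle and quadrilateral cuts, the factor is the $n$th Sylvester number up to a multiplicative error of $n^{O(n)}$.
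\end{abstract}

\section{Introduction}

We are concerned with mixed integer sets in which $n\ge2$ free integer variables are affine functions of nonnegative continuous variables:
\begin{equation}\label{model}
x=f+\sum_{j=1}^{\ell}r^js_j,\qquad x\in\Z^n,\qquad s\in\R^\ell_+ .
\end{equation}
Here $f\in\Q^n\setminus\Z^n$ and $r^j\in\Q^n$. Such a set is a relaxation of $n$ rows of a simplex tableau. The case $n=2$ is the model of Andersen, Louveaux, Weismantel and Wolsey \cite{alww}. The \emph{integer hull} $R_f$ is the convex hull of the feasible vectors $s$.

A \emph{lattice-free set} is a full-dimensional closed convex set $B\subseteq\R^n$ whose interior contains no integral point. If $f\in\inte B$, put $\psi_B(r)=\inf\{\lambda>0: f+r/\lambda\in B\}$. The intersection cut of Balas \cite{bal},
\begin{equation}\label{cut}
\sum_{j=1}^\ell\psi_B(r^j)s_j\ge1,
\end{equation}
is valid for $R_f$. We compare two families of these cuts.

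A \emph{$k$-row set} is a lattice-free set $B$ such that $B=B+U$ for a rational linear subspace $U$ of dimension $n-k$. These sets give the cuts that can be derived from $k$ integer combinations of the equations in (\ref{model}). The \emph{$k$-row closure} $C_f^k$ consists of the $s\ge0$ that satisfy (\ref{cut}) for all $k$-row sets with $f$ in their interior. Thus $C^1_f$ is the split closure, and $C_f^2$ is defined by the split, triangle and quadrilateral inequalities of all pairs of aggregated rows. The \emph{integral closure} $I_f$ is defined in the same way from the lattice-free polytopes with integral vertices. Unbounded integral polyhedra would add nothing to $I_f$, because their cuts are limits of cuts from integral polytopes.

\subsection{Motivation}

Integral lattice-free polyhedra have a special place in cutting plane theory. Del Pia and Weismantel \cite{dpw} proved that finitely many rounds of cuts from these polyhedra produce the mixed integer hull of any rational polyhedron, which split cuts fail to do. In the plane, an integral lattice-free polygon either lies in a split or is a \emph{Type 1 triangle}, that is, a unimodular image of $\conv\{(0,0),(2,0),(0,2)\}$ (see \cite{nz}). Dey and Louveaux \cite{dl} showed that every two-row facet of infinite split rank comes from a Type 1 triangle.

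Nevertheless, one round of split cuts approximates these triangles well. We measure this as Goemans \cite{goe} and Basu, Bonami, Cornu\'ejols and Margot \cite{bbcm} do. For $P\subseteq\R^\ell_+$, write $\alpha P=\{s:\alpha s\in P\}$. (This convention is used only for sets in the space of $s$.) Let $\alpha(n,k)$ be the smallest $\alpha$ such that
\[
C_f^k\subseteq\alpha I_f\qquad\text{for every instance of (\ref{model}) with $n$ rows.}
\]
With the above description of integral polygons, Theorem 1.6 and Corollary 6.7 of \cite{bbcm} read as follows.

\begin{theorem}[Basu, Bonami, Cornu\'ejols and Margot \cite{bbcm}]\label{thm:bbcm}
$\alpha(2,1)=2$.
\end{theorem}

Integrality of the vertices is essential here, since \cite{bbcm} also shows that other triangles can be arbitrarily stronger than the split closure. Andersen, Wagner and Weismantel \cite{aww09} carried this line of analysis to $n$ rows, where our parameter $k$ appears as the split-dimension. Averkov, Basu and Paat \cite{abp} proved that lattice-free polyhedra with at most $2^{n-1}$ facets do not approximate $R_f$ within any factor depending only on $n$. Consequently $C_f^{n-1}$ does not either. These negative results use lattice-free sets with arbitrary vertices.

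For integral polytopes, there are finiteness theorems by Averkov, Wagner and Weismantel \cite{aww11} and Nill and Ziegler \cite{nz}, and a sharp bound on the lattice diameter by Averkov, Kr\"umpelmann and Nill \cite{akn}. We are not aware of earlier work on the growth of $\alpha(n,k)$. This paper asks how much of Theorem \ref{thm:bbcm} survives for $n>2$. In the plane, split cuts are both the one-row cuts and the $(n-1)$-row cuts, so every $k$ between $1$ and $n-1$ gives a natural version of the question.

\subsection{Results}

Let $t_1=1$ and $t_{i+1}=t_i(t_i+1)$. The sequence begins $1,2,6,42,1806,3263442$, and $t_i+1$ is the $i$th Sylvester number. Induction gives
\begin{equation}\label{syl}
\prod_{i=1}^d\frac1{t_i+1}=1-\sum_{i=1}^d\frac1{t_i+1}=\frac1{t_{d+1}},
\qquad\text{and}\qquad 2^{2^{i-2}}\le t_i<2^{2^{i-1}}\ \text{ for } i\ge2 .
\end{equation}

Our first result rules out even a singly exponential version of Theorem \ref{thm:bbcm}, whatever the choice of $k<n$.

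\begin{theorem}\label{thm:lower}
Let $1\le k<n$ and
\[
0<\alpha<\frac{2\,t_{n-\lceil k/2\rceil}}{\lceil k/2\rceil+1}.
\]
There are a maximal lattice-free simplex $B\subseteq\R^n$ with integral vertices and a rational point $f\in\inte B$ with the following property. If the rays join $f$ to the $n+1$ vertices of $B$, then $R_f=I_f=\{s\ge0:\sum_js_j\ge1\}$ and $C_f^k\not\subseteq\alpha R_f$.
\end{theorem}

With eleven rows, for example, a single integral simplex can give a bound one million times larger than the bound from all ten-row cuts.

Roughly speaking, two more aggregated rows replace the factor in Theorem \ref{thm:lower} by its square root. The next result shows that this rate is the true one.

\begin{theorem}\label{thm:upper}
For $1\le k<n$,
\[
\log_2\alpha(n,k)\le24\,n^4\log_2n\cdot2^{\,n-\lfloor k/2\rfloor}.
\]
Moreover, for each integral lattice-free polytope $B$ and each $f\in\inte B$, a single $k$-row set, independent of the rays, approximates the cut from $B$ within this bound.
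\end{theorem}

\begin{corollary}
Uniformly for $1\le k<n$, we have $\log_2\log_2\alpha(n,k)=n-k/2+O(\log n)$.
\end{corollary}

For the three families of cuts studied in \cite{bbcm} we can be more precise. Up to a factor $n^{O(n)}$, adding all triangle and quadrilateral cuts to the split closure does not change the worst case.

\begin{theorem}\label{thm:split}
For $n\ge3$,
\[
t_n/4\ \le\ \alpha(n,2)\ \le\ \alpha(n,1)\ \le\ 14\,n^4(n!)^2\,t_n .
\]
\end{theorem}

For split cuts alone, a lower bound of this size is easy to see.

\begin{example}
Let $B=\conv\{0,(t_1+1)e_1,\dots,(t_{n-1}+1)e_{n-1},t_ne_n\}$ be the lattice-free member of the family of simplices of Zaks, Perles and Wills (see \cite{akn}). Let $f=(1,\dots,1,\frac12)$, $r^1=-f$ and $r^2=t_ne_n-f$. The cut from $B$ is $s_1+s_2\ge1$. A split $S=\{c\le a\cdot x\le c+1\}$ with $f$ in its interior has $a_n$ odd and $\psi_S(r)=2|a\cdot r|$. Hence $\psi_S(r^1)+\psi_S(r^2)\ge2t_n$, and the point $s_1=s_2=1/(2t_n)$ lies in the split closure. So $\alpha(n,1)\ge t_n$. For $n=2$ this is the value in Theorem \ref{thm:bbcm}.
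\end{example}

We do not determine $\alpha(n,k)$ exactly for any $n\ge3$. All the results concern the worst case over $f$ and one round of cuts.

\section{Tools}

\subsection{Reducing the comparison to convex geometry}

For a polytope $B$, a point $f\in B$ and $0<\varepsilon\le1$, let
\[
B(f,\varepsilon)=(1-\varepsilon)f+\varepsilon B .
\]
By convexity, if $f=(1-\delta)f'+\delta p$ with $f',p\in B$ and $0\le\delta\le1-\varepsilon$, then
\begin{equation}\label{recenter}
B(f,\varepsilon)\subseteq B(f',\varepsilon+\delta).
\end{equation}
The next two lemmas are versions of the containment criterion of \cite{abp}.

\begin{lemma}\label{lem:up}
Let $f\in\inte B$. If $B(f,\varepsilon)+U$ is lattice-free for a rational subspace $U$ of dimension at least $n-k$, then $\sum_j\psi_B(r^j)s_j\ge\varepsilon$ for all $s\in C_f^k$.
\end{lemma}

\begin{proof}
The set $C=B(f,\varepsilon)+U$ is a $k$-row set, and $\psi_C\le\psi_B/\varepsilon$.
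\end{proof}

We use the following facts, due to Lov\'asz \cite{lov} (see \cite{bccz} for proofs). Every lattice-free set lies in a maximal one. A maximal one is the sum of a polytope and a rational linear subspace. A lattice-free polytope is maximal if each facet has an integral point in its relative interior.

\begin{lemma}\label{lem:low}
Let $B$ be a lattice-free polytope with rational vertices $p^1,\dots,p^\ell$, let $f^0\in B$ and let $s\in\R^\ell_+$. Suppose that $B'=\conv\{f^0+s_j(p^j-f^0):1\le j\le\ell\}$ is full-dimensional, and that $\inte B'+U$ contains an integral point for every rational subspace $U$ of dimension $n-k$. Then there is a rational $f\in\inte B$ such that $s\in C_f^k$ for the rays $r^j=p^j-f$.
\end{lemma}

\begin{proof}
Suppose not, and take rational points $f^i\in\inte B$ converging to $f^0$. For each $i$, the point $s$ violates the cut from a $k$-row set $C_i=C_i+U_i$. Each term of that cut is then less than 1, so $C_i$ contains $B_i=\conv\{f^i+s_j(p^j-f^i)\}$. Hence $\inte B_i+U_i$ contains no integral point.

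Passing to a subsequence, the $U_i$ converge to a subspace $U$ of dimension $n-k$. Suppose that an integral point $z$ satisfies $z-u\in\inte B'$ for some $u\in U$. Choosing $u^i\in U_i$ with $u^i\to u$, we get $z-u^i\in\inte B_i$ for large $i$, which is impossible. So $B'+U$ is lattice-free. A maximal lattice-free set containing it has a rational lineality space of dimension at least $n-k$. This contradicts the hypothesis.
\end{proof}

\subsection{Results from the geometry of numbers}

Besides Minkowski's two theorems and John's theorem, we need the following.

\begin{itemize}
\item \emph{Dirichlet's theorem.} Given reals $\theta_i$ and positive integers $N_i$, there are integers $m_i$ and $1\le N\le\prod_iN_i$ with $|N\theta_i-m_i|<1/N_i$ for all $i$.
\item \emph{The flatness theorem} \cite[Chapter VII]{bar}. For a bounded lattice-free set in $\R^d$, there is a nonzero $a\in\Z^d$ such that $a\cdot x$ varies by at most $d^{5/2}$ on the set.
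\item \emph{H\aa stad's theorem} \cite{has}. Let $|\cdot|$ be any Euclidean norm on $\R^n$, with dual norm $|\cdot|_*$. For each $f\in\R^n$ there is a nonzero $a\in\Z^n$ with
\[
\frac{\dist(a\cdot f,\Z)}{|a|_*}\ge\frac{\min_{z\in\Z^n}|f-z|}{6n^2+1}.
\]
\end{itemize}

The last tool goes back to Hensley \cite{hen}. Its proof is the determinant argument of Averkov \cite{ave}, with an extra parameter $w$.

\begin{lemma}\label{lem:hensley}
Let $w\ge1$, and let $\beta_1,\dots,\beta_g>0$ satisfy $0<1-\sum_i\beta_i<\prod_i(\beta_i/w)$. Then there are integers $m_1,\dots,m_g$ with sum $m\ge1$ such that $|m\beta_i-m_i|<\beta_i/w$ for all $i$.
\end{lemma}

\begin{proof}
The linear forms $(w/\beta_i)(m_i-\beta_i\sum_jm_j)$ have determinant $(1-\sum_i\beta_i)\prod_i(w/\beta_i)$, which lies in $(0,1)$. By Minkowski's first theorem, some nonzero integral vector makes all of them less than 1 in absolute value. If $m=0$, then $|m_i|<1$ for all $i$, which is impossible. If $m<0$, change all signs.
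\end{proof}

\section{Proof sketch for Theorems \ref{thm:lower} and \ref{thm:upper}}

By Lemmas \ref{lem:up} and \ref{lem:low}, we must decide how far $B$ has to shrink towards $f$ before it can be extended along $n-k$ directions and remain lattice-free.

For the lower bound, $B$ projects onto a simplex in $\R^d$ whose only interior integral point is doubly exponentially close to a facet. The fiber over that point is a maximal lattice-free simplex in $\R^{n-d}$. We place $f$ near the face $\Phi$ of $B$ that lies over the facet, so that a tiny copy of $B$ still contains the entire fiber. Directions not parallel to $\Phi$ are then blocked by the integral points on the boundary of the fiber. To block directions parallel to $\Phi$, we tilt $\Phi$ so that projecting along them turns half-integral points of the fiber into integral points. Each dimension of the fiber blocks one direction of each kind. This is why a fiber of dimension $\lceil k/2\rceil$ defeats $k$ rows.

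For the upper bound, we slice $B$ repeatedly along flat directions and move $f$ slightly to keep it in the current slice. The process stops when no further slice is needed, or when $f$ cannot be moved. In the second case, $f$ has substantial weight on a vertex of the slice with a large denominator. Such a vertex is a combination, with large weights, of $h+1$ vertices of $B$, where $h$ is about the double logarithm of the factor we allow. These vertices span $h$ directions along which $B$ is fairly symmetric about $f$. Divisibility spoils at most $n-h$ of them. The remaining $2h-n$ directions suffice once $h\ge n-k/2$.

\section{The $k$-row closure vs.\ a single simplex inequality}

This section proves Theorem \ref{thm:lower} and the first inequality of Theorem \ref{thm:split}.

\subsection{The simplex}

Let $m=\lceil k/2\rceil$ and $d=n-m$, so that $d=(n-k)+\lfloor k/2\rfloor$. Put $\tau_1=1$ and
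\[
\begin{array}{lll}
b_i=\tau_i+1,\quad&\tau_{i+1}=\tau_ib_i&\text{for }1\le i\le n-k,\\[2pt]
b_i=\tau_i+2,&\tau_{i+1}=\tau_ib_i/2\quad&\text{for }n-k<i\le d .
\end{array}
\]
Let $T=\tau_{d+1}$. By induction, $\tau_i$ is even for $i\ge2$, and both $\tau_i$ and $b_i$ divide $\tau_{i+1}$. Hence every $b_i$ divides $T$. Also $b_1=2$, the numbers $b_2,\dots,b_{n-k}$ are odd, and the remaining $b_i$ are even. In both ranges $1/\tau_i-1/b_i=1/\tau_{i+1}$, so
\begin{equation}\label{sumb}
\sum_{i=1}^d\frac1{b_i}=1-\frac1T .
\end{equation}
We have $\tau_{n-k+1}=t_{n-k+1}\ge2t_{n-k}$, and from that index on, $\tau_i/2$ follows the recursion of the sequence $t_i$. Therefore
\begin{equation}\label{sizeT}
T\ge2t_d,\qquad\text{and}\qquad T=\frac{t_{n-1}(t_{n-1}+2)}2>\frac{t_n}2\ \text{ if }k=2 .
\end{equation}

Write points of $\R^n$ as $(x,y)\in\R^d\times\R^m$, and let $\one$ denote an all-ones vector. Let $G=\conv\{0,me_1,\dots,me_m\}\subseteq\R^m$, with vertices $\gamma^0,\dots,\gamma^m$. The simplex $G$ is lattice-free, and each of its facets contains one of the points $\one$, $\one-e_j$ in its relative interior. Furthermore $(0,1]^m\setminus\{\one\}\subseteq\inte G$. Hence
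\begin{equation}\label{cover}
\text{every point of $\R^m\setminus\Z^m$ has an integral translate in $\inte G$.}
\end{equation}
Define a linear map $\sigma:\R^d\to\R^m$ by $\sigma(x)_j=x_{n-k+j}/b_{n-k+j}$ for $j\le\lfloor k/2\rfloor$, and $\sigma(x)_m=0$ if $k$ is odd. Let $B$ be the convex hull of the points
\[
v^i=\bigl(b_ie_i,\ \sigma(b_ie_i)\bigr),\quad 1\le i\le d,\qquad\qquad
g^j=\bigl(0,\ T(\gamma^j-\sigma(\one))\bigr),\quad 0\le j\le m .
\]

\begin{lemma}
$B$ is a maximal lattice-free simplex with integral vertices.
\end{lemma}

\begin{proof}
The $n+1$ points are affinely independent, and they are integral because each $b_i$ divides $T$. The barycentric coordinate of $(x,y)$ at $v^i$ is $x_i/b_i$. An interior integral point therefore has $x\ge\one$ and $\sum_ix_i/b_i<1$. By (\ref{sumb}) and $b_i\le T$, this forces $x=\one$. If $y$ has barycentric coordinates $\mu_j$ with respect to $G$, then
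\begin{equation}\label{fiber}
(\one,y)=\sum_{i=1}^d\frac1{b_i}v^i+\frac1T\sum_{j=0}^m\mu_jg^j .
\end{equation}
So $(\one,y)\in\inte B$ only if $y\in\inte G$, and $B$ is lattice-free.

By (\ref{fiber}), the facet opposite $g^j$ has an integral point in its relative interior. The same holds for the facet opposite $v^i$. Indeed, its fiber over $x=\one-e_i$ is a translate of $(1+T/b_i)G$, and the interior of this set contains a translate of the unit cube.
\end{proof}

\subsection{A small copy that lies in no $k$-row set}

Let $f^0=\frac T{T-1}\sum_iv^i/b_i$. By (\ref{sumb}), $f^0$ is in the relative interior of the face $\Phi=\conv\{v^1,\dots,v^d\}$. Fix $0<\delta<1$ and $1/T<\varepsilon<1$. Let $B'$ be the simplex with vertices
\[
\hat v^i=f^0+\delta(v^i-f^0),\qquad\hat g^j=f^0+\varepsilon(g^j-f^0).
\]

\begin{lemma}\label{lem:block}
For every rational subspace $U$ of dimension $n-k$, the set $\inte B'+U$ contains an integral point.
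\end{lemma}

\begin{proof}
With $\theta=1/(\varepsilon T)\in(0,1)$, equation (\ref{fiber}) becomes $(\one,y)=(1-\theta)f^0+\theta\sum_j\mu_j\hat g^j$. The point $f^0$ is a convex combination of the $\hat v^i$ with positive coefficients. Hence $(\one,y)\in\inte B'$ for all $y\in\inte G$, and the facet of $B'$ opposite $\hat g^j$ has an integral point $z^j$ in its relative interior.

If $U$ is not parallel to that facet, then $z^j\in\inte B'+U$. We may thus assume that $U$ is parallel to all these $m+1$ facets, and hence to $\Phi$:
\[
U\subseteq\Bigl\{(x,\sigma(x)):\ \sum_{i=1}^dx_i/b_i=0\Bigr\}.
\]
Let $(x,y)\in U\cap\Z^n$. Since $y=\sigma(x)$ is integral, $b_i$ divides $x_i$ for all $i>n-k$. These coordinates are therefore even. Moreover $x_1/2=-\sum_{i\ge2}x_i/b_i$ is a fraction with odd denominator, so $x_1$ is even as well. Only the $n-k-1$ coordinates $x_2,\dots,x_{n-k}$ of $x$ can be odd.

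A basis of the lattice $U\cap\Z^n$ has $n-k$ elements. By linear algebra modulo 2, the sum $u=(x,y)$ of some nonempty subset of the basis has $x\in2\Z^d$. The vector $u/2$ is not in $U\cap\Z^n$, so $y/2\notin\Z^m$. By (\ref{cover}) there is $y'\in\inte G$ with $y'-y/2\in\Z^m$. Then $(\one,y')-u/2$ is an integral point of $\inte B'+U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $0<\alpha<T/(m+1)$. Choose $\delta$ and $\varepsilon$ as above with $d\delta+(m+1)\varepsilon<1/\alpha$. Give $s$ the value $\delta$ on each $v^i$ and $\varepsilon$ on each $g^j$. By Lemmas \ref{lem:low} and \ref{lem:block}, $s\in C_f^k$ for some rational $f\in\inte B$.

The cut from $B$ is $\sum_js_j\ge1$. Every unit vector is feasible for (\ref{model}), and $R_f$ has recession cone $\R^{n+1}_+$ because the rays are rational. So this cut and $s\ge0$ describe both $R_f$ and $I_f$, and $s\notin\alpha R_f$. The first part of (\ref{sizeT}) now gives the theorem.
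\end{proof}

For $k=2$ we have $m=1$, and the second part of (\ref{sizeT}) gives $\alpha(n,2)\ge T/2>t_n/4$.

\section{Integral closure vs.\ $k$-row closure}

Here we prove Theorem \ref{thm:upper} for $k\ge2$. The case $k=1$ follows from Section \ref{sec:split}. Let $B$ be an integral lattice-free polytope, and set
\[
h=n-\lfloor k/2\rfloor,\qquad w=n^3,\qquad M=nw,\qquad\Delta=M^{2^h},\qquad\Gamma=\Delta^{5n^3},\qquad K=\Delta^{6n^3}.
\]
Note that $\Delta\ge n^8$, and that $\log_2K^n$ is the bound in Theorem \ref{thm:upper}.

Let $L_i=\{x:x_1=\dots=x_i=0\}$. For $0\le d\le n-1$, we say that $B$ is \emph{aligned to depth $d$} if $L_d$ meets $\inte B$ and, for $i=0,\dots,d$, the coordinate $x_{i+1}$ varies by at most $w$ on $B\cap L_i$.

In the next three lemmas, $B$ is aligned to depth $d$. We write $\pi$ for the projection onto the first $d$ coordinates, and
\[
Q=\pi B,\qquad F=B\cap L_d .
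\]
Then $0\in\inte Q$, and
\begin{equation}\label{sparse}
\rho Q\cap\Z^d=\{0\}\qquad\text{for }0<\rho<1/w .
\end{equation}
Indeed, let $y=\rho\,\pi p$ be integral with $p\in B$, and suppose that $y_i$ is its first nonzero coordinate. Then $p\in B\cap L_{i-1}$ and $|p_i|>w$, whereas $x_i=0$ on $F\subseteq B\cap L_{i-1}$. This contradicts alignment.

\subsection{Vertices of a slice}

\begin{lemma}\label{lem:weights}
Let $v^0,\dots,v^l$ be vertices of $B$ with affinely independent projections. Let $\beta_0\ge\dots\ge\beta_l>0$ satisfy $\sum_i\beta_i=1$ and $\sum_i\beta_i\pi v^i=0$.
\begin{itemize}
\item[(i)] If $l<h$, then the $\beta_i$ have a common denominator at most $\Delta$.
\item[(ii)] If $l\ge h$, then $\beta_0,\dots,\beta_h\ge1/\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with an observation. Suppose that real numbers $c_i>-\beta_i/w$ have sum 0 and that $y=\sum_ic_i\pi v^i$ is integral. For some $w'>w$, the point $w'y=\sum_i(\beta_i+w'c_i)\pi v^i$ lies in $Q$. So $y=0$ by (\ref{sparse}), and all $c_i$ vanish by affine independence.

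We claim that, for $0\le g\le l$,
\[
\prod_{i<g}\frac{\beta_i}w\ \le\ 1-\sum_{i<g}\beta_i\ \le\ n\beta_g .
\]
The second inequality holds because $l+1\le d+1\le n$. If the first fails, apply Lemma \ref{lem:hensley} to $\beta_0,\dots,\beta_{g-1}$, and put $m_i=0$ for $i\ge g$. The numbers $c_i=m\beta_i-m_i$ satisfy the hypotheses of the observation, but $c_g>0$. This proves the claim.

The claim says that $w/\beta_g\le M\prod_{i<g}(w/\beta_i)$. By induction, $w/\beta_g\le M^{2^g}$, which gives (ii).

For (i), Dirichlet's theorem provides integers $m_i$ and $1\le N\le\prod_{i\le l}M^{2^i}\le\Delta$ with $|N\beta_i-m_i|<M^{-2^i}\le\beta_i/w$. The sum of the numbers $c_i=N\beta_i-m_i$ is an integer of absolute value less than 1, so it is 0. By the observation, $N\beta_i=m_i$ for all $i$.
\end{proof}

Lemma \ref{lem:weights} applies to every vertex $c$ of $F$. Indeed, $\pi$ is injective on the affine hull of the smallest face of $B$ containing $c$. By Carath\'eodory's theorem, $c=\sum_i\beta_iv^i$ with $v^i$ and $\beta_i$ as in the lemma.

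\begin{lemma}\label{lem:support}
Let $\mu=\min\{x_{d+1}:x\in F\}$ and $l=\min\{h,d\}$. There are a linear function $a$ and vectors $u^1,\dots,u^l\in\Z^n$ with linearly independent projections such that
\[
a(x)=x_{d+1}\text{ on }L_d,\qquad a\ge\mu\text{ on }B,\qquad a(u^i)=0,\qquad\pm u^i\in2\Delta(B-F).
\]
\end{lemma}

\begin{proof}
Consider the projection of $B$ onto the first $d+1$ coordinates. Its lower facets have inequalities $a(x)\ge\text{const}$ with $a(x)=x_{d+1}+\bar a\cdot\pi x$, and their images under $\pi$ cover $Q$. If the image contains $0$, then the constant is $\mu$. Given such a facet, call a vertex $v$ of $B$ \emph{tight} if $a(v)=\mu$.

Call a vertex $v$ of $B$ \emph{balanced} if $-\pi v\in\Delta Q$. A vertex is balanced whenever it has weight at least $1/\Delta$ in a convex combination of vertices that projects to $0$. We find a lower facet as above with $l+1$ tight balanced vertices $v^0,\dots,v^l$ whose projections are affinely independent.

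If all vertices are balanced, any lower facet whose image contains $0$ will do. Otherwise let $p$ be an unbalanced vertex. Choose a lower facet whose image contains $-\delta\pi p$ for arbitrarily small $\delta>0$, and hence contains $0$. Then $0$ is a convex combination of $\pi p$ and projections of tight vertices, with positive weight on $\pi p$. A basic solution maximizing that weight has affinely independent support, so Lemma \ref{lem:weights} applies. The weight of $p$ is less than $1/\Delta$, which excludes case (i). Case (ii) gives $h+1$ vertices of weight at least $1/\Delta$. They are balanced, so they differ from $p$ and are tight.

Put $u^i=v^i-v^0$. It remains to check the last condition. Let $v,v'$ be balanced, and take $p'\in B$ with $-\pi v'=\Delta\pi p'$. Then $c=(v'+\Delta p')/(1+\Delta)$ lies in $F$, and
\[
v-v'=(v-c)+\Delta(p'-c)\in2\Delta(B-F).\qedhere
\]
\end{proof}

\subsection{Choosing the directions of the cylinder}

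The next lemma deals with divisibility. One direction is lost for each coordinate of the slice that is required to be integral.

\begin{lemma}\label{lem:cyl}
Let $f\in F$, $0<\varepsilon\le1/\Gamma$ and $d<n'\le n$. Let $u^1,\dots,u^l\in\Z^n$ have linearly independent projections with $\pm\pi u^i\in2\Delta Q$. There is a rational subspace $U$ with
\[
\dim U\ge l-(n'-d)+(n-n')
\]
and the following property. If $B(f,\varepsilon)+U$ is not lattice-free, then there is a point
\[
x=b+\sum_i\theta_iu^i,\qquad b\in\inte B(f,\varepsilon),\qquad\sum_i|\theta_i|\le\Gamma\varepsilon,
\]
that lies in $L_d$ and has integral coordinates $x_{d+1},\dots,x_{n'}$.
\end{lemma}

\begin{proof}
Let $V$ be the span of the $u^i$. For $y=\sum_i\theta_i\pi u^i$, put $\|y\|=\sum_i|\theta_i|$. Then $y\in2\Delta\|y\|Q$. By (\ref{sparse}), every nonzero point of the lattice $\Lambda=\Z^d\cap\pi V$ has norm at least $1/(2\Delta w)$.

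Let $D$ be the index in $\Lambda$ of the lattice generated by the $\pi u^i$. In the coordinates $\theta$, divide $[0,1)^l$ into half-open cubes of side $1/(2n\Delta w)$. Each cube contains at most one point of $\Lambda$, so $D\le(2n\Delta w)^n\le\Delta^{2n}$. By the Hermite normal form, $\Lambda$ has a basis $y^1,\dots,y^l$ with coordinates in $[0,1]$. In particular $\|y^i\|\le n$.

\emph{Construction of $U$.} Define a linear map $\varphi$ on $\pi V$ by $\varphi(\pi u)=(u_{d+1},\dots,u_{n'})$ for $u\in V$. Let $\Psi$ be the matrix whose $i$th column is the vector of fractional parts of $\varphi(y^i)$. Put
\[
Y=\Bigl\{\sum_iz_iy^i:\Psi z=0\Bigr\},\qquad U'=\{u\in V:\pi u\in Y\},\qquad U=U'+\operatorname{span}\{e_{n'+1},\dots,e_n\}.
\]
Since $\Psi$ has $n'-d$ rows and $\pi$ is injective on $V$, the dimension of $U$ is as stated. If $y\in Y\cap\Z^d$, then its coefficient vector $z$ is integral and $\Psi z=0$. Hence
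\begin{equation}\label{lift}
\varphi(y)\text{ is integral for all }y\in Y\cap\Z^d .
\end{equation}
The matrix $D\Psi$ has entries in $\{0,\dots,D-1\}$. By Cramer's rule, $Y$ has a basis of integral vectors $\bar y^i$ with $\|\bar y^i\|\le n^2(nD)^n\le H$, where $H=\Delta^{3n^2}$.

\emph{Claim: if $y\in\Gamma^{-1}Q$ and $y\in\Z^d+Y$, then $y\in Y$ and $\|y\|\le1$.}
Write $y=y^*+\sum_i\xi_i\bar y^i$ with $y^*\in\Z^d$. Dirichlet's theorem gives integers $m_i$ and $N$ with
\[
1\le N\le(4n\Delta wH)^n\le\frac\Gamma{2w},\qquad|N\xi_i-m_i|<\frac1{4n\Delta wH}.
\]
The vector $y'=\sum_i(N\xi_i-m_i)\bar y^i$ has norm less than $1/(4\Delta w)$. So $Ny-y'$ lies in $\rho Q$ for some $\rho<\frac1{2w}+\frac1{2w}$. It is also integral, and hence it is $0$ by (\ref{sparse}). Thus $y=y'/N$, which proves the claim.

Now suppose that $B(f,\varepsilon)+U$ is not lattice-free. Then there are $b\in\inte B(f,\varepsilon)$ and $u\in U'$ such that the first $n'$ coordinates of $b+u$ are integral. Since $\pi f=0$, we have $\pi b\in\varepsilon Q$. The claim gives $\pi b\in Y$. Applying the claim again, to $\pi b/(\Gamma\varepsilon)$, gives $\|\pi b\|\le\Gamma\varepsilon$.

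The point $\pi(b+u)$ lies in $Y\cap\Z^d$. Let $u'\in U'$ be the vector with this projection. By (\ref{lift}), its first $n'$ coordinates are integral. Since $\pi(u-u')=-\pi b$, the point $x=b+u-u'$ has the required properties.
\end{proof}

\subsection{Approximating an integral polytope by a $k$-row set}

\begin{lemma}\label{lem:step}
Let $B$ be aligned to depth $d$, let $f\in B\cap L_d$ and let $0<\varepsilon\le1/K$. Then one of the following holds.
\begin{itemize}
\item[(a)] $B(f,\varepsilon)+U$ is lattice-free for a rational subspace $U$ of dimension at least $n-k$.
\item[(b)] $d\le n-2$ and, after a unimodular transformation, $B$ is aligned to depth $d+1$ and $B(f,\varepsilon)\subseteq B(f',K\varepsilon)$ for some $f'\in B\cap L_{d+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $[\mu,\mu']$ be the range of $x_{d+1}$ on $F$. Put $\eta=3\Delta\Gamma w\varepsilon$ and $\lambda=\Delta\eta$. Our constants ensure that $\eta<1/2$ and $\varepsilon+(n+1)\lambda\le K\varepsilon\le1$.

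\medskip\noindent
\emph{Case 1: no integer in $(\mu,\mu')$ is within distance $\eta$ of $f_{d+1}$.}
At most one integer is within distance $\eta$ of $f_{d+1}$. Changing the sign of $x_{d+1}$ if necessary, we may assume that any such integer is at most $\mu$. Take $a$ and the $u^i$ from Lemma \ref{lem:support}, and apply Lemma \ref{lem:cyl} with $n'=d+1$. Since $k\ge2$,
\[
\dim U\ge\min\{h,d\}-1+(n-d-1)\ge\min\{h-1,n-2\}\ge n-k .
\]
If (a) fails, let $x$ be the point given by Lemma \ref{lem:cyl}. The vector $x-f$ lies in $(\varepsilon+2\Delta\Gamma\varepsilon)(B-F)$ and in $L_d$. So it lies in $3\Delta\Gamma\varepsilon(F-F)$, and the integer $x_{d+1}$ is within distance $\eta$ of $f_{d+1}$. But $x_{d+1}=a(x)=a(b)>\mu$, because $b\in\inte B$. This contradiction proves (a).

\medskip
If Case 1 does not apply, an integral translation and a change of sign in $x_{d+1}$ give $\mu<0<\mu'$ and $0\le f_{d+1}\le\eta$. Write $f=\sum_c\lambda_cc$ as a convex combination of at most $n+1$ vertices $c$ of $F$. Represent each $c$ as in Lemma \ref{lem:weights}.

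\medskip\noindent
\emph{Case 2: some $c$ with $\lambda_c\ge\lambda$ falls under Lemma \ref{lem:weights}(ii).}
Then $d\ge h$. The vectors $u^i=v^i-v^0$, $1\le i\le h$, satisfy $c\pm u^i/\Delta\in B$. Consequently $\pm\pi u^i\in\Delta Q$ and $f\pm\lambda u^i/\Delta\in B$. Lemma \ref{lem:cyl} with $n'=n$ gives
\[
\dim U\ge h-(n-d)\ge2h-n\ge n-k .
\]
If (a) fails, we obtain an integral point $x=b+\sum_i\theta_iu^i$, where
\[
\sum_i\theta_iu^i\in\frac{\Delta\Gamma\varepsilon}\lambda(B-f)\subseteq\tfrac12(B-f).
\]
As $b\in\inte B(f,\varepsilon)$ and $\varepsilon\le1/2$, the point $x$ is interior to $B$. This contradiction proves (a).

\medskip\noindent
\emph{Case 3: every $c$ with $\lambda_c\ge\lambda$ falls under Lemma \ref{lem:weights}(i).}
Put $\lambda'_c=\min\{\lambda_c,\lambda\}$ if $c_{d+1}>0$, and $\lambda'_c=0$ otherwise. We claim that $\sum_c\lambda'_cc_{d+1}\ge f_{d+1}$. If some $c$ has $c_{d+1}>0$ and $\lambda_c\ge\lambda$, then $c_{d+1}\ge1/\Delta$, and its term alone is at least $\eta$. Otherwise the sum consists of all the positive terms of $f_{d+1}=\sum_c\lambda_cc_{d+1}$.

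Scale the $\lambda'_c$ down until $\sum_c\lambda'_cc_{d+1}=f_{d+1}$. Let $\delta=\sum_c\lambda'_c\le(n+1)\lambda$ and
\[
f'=\frac1{1-\delta}\sum_c(\lambda_c-\lambda'_c)\,c .
\]
Then $f'\in B\cap L_{d+1}$, and (\ref{recenter}) gives $B(f,\varepsilon)\subseteq B(f',K\varepsilon)$.

Since $\mu<0<\mu'$, the subspace $L_{d+1}$ meets the relative interior of $F$, and so it meets $\inte B$. Hence $d+1<n$, and $B\cap L_{d+1}$ is lattice-free within $L_{d+1}$. By the flatness theorem, a unimodular change of the coordinates $x_{d+2},\dots,x_n$ aligns $B$ to depth $d+1$. So (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} for $k\ge2$]
Let $f\in\inte B$. By the flatness theorem, we may assume that $B$ is aligned to depth 0. Apply Lemma \ref{lem:step} repeatedly, with $\varepsilon=K^{d-n}$ at depth $d$. Alternative (a) occurs at depth $n-1$ at the latest, and the copy of $B$ reached at that point contains $B(f,K^{-n})$. So $B(f,K^{-n})+U$ is lattice-free with $\dim U\ge n-k$. Lemma \ref{lem:up} gives $\alpha(n,k)\le K^n$.
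\end{proof}

\section{Integral closure vs.\ split closure}\label{sec:split}

The inequality $\alpha(n,2)\le\alpha(n,1)$ is clear. By Lemma \ref{lem:up} and (\ref{syl}), the following statement completes the proofs of Theorems \ref{thm:upper} and \ref{thm:split}.

\begin{theorem}\label{thm:onesplit}
Let $B\subseteq\R^n$ be an integral lattice-free polytope and let $f\in\inte B$. Then $B(f,\varepsilon)$ is contained in a split for $1/\varepsilon=14n^4(n!)^2t_n$.
\end{theorem}

A \emph{lattice projection} is a linear map $A:\R^n\to\R^d$ with $1\le d<n$ and $A\Z^n=\Z^d$. We write $\width(a)=\max_Ba\cdot x-\min_Ba\cdot x$.

\subsection{A projection of small volume}

The first lemma is a variant of the sharp forms of Hensley's bound in \cite{akn,amb}. The idea of working with an extremal interior point is used by Pikhurko \cite{pik}, and the final comparison of sums and products is in the style of Soundararajan \cite{sou}. We include a proof because $P$ may have several interior integral points.

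\begin{lemma}\label{lem:deep}
Let $P\subseteq\R^d$ be an integral polytope with an interior integral point. For $p\in P$ and $0\le\sigma<1/t_{d+1}$, the set $\sigma p+(1-\sigma)\inte P$ contains an integral point.
\end{lemma}

\begin{proof}
Choose $y\in\Z^d\cap\inte P$ and $\beta_0\in(0,1]$ with $y\in\beta_0p+(1-\beta_0)P$, so that $\beta_0$ is as large as possible. Then $y\in\sigma p+(1-\sigma)\inte P$ for $0\le\sigma<\beta_0$. It thus suffices to show that $\beta_0\ge1/t_{d+1}$, and we may assume $\beta_0<1$.

By maximality, $(y-\beta_0p)/(1-\beta_0)$ is on the boundary of $P$. So $y=\beta_0p+\sum_{i=1}^l\beta_iv^i$ is a convex combination with vertices $v^i$, $l\le d$ and $\beta_1\ge\dots\ge\beta_l>0$. We claim that
\begin{equation}\label{ps}
\prod_{i=1}^g\beta_i\le1-\sum_{i=1}^g\beta_i\qquad\text{for }1\le g\le l .
\end{equation}
Otherwise apply Lemma \ref{lem:hensley} with $w=1$. The integral point $(1+m)y-\sum_{i\le g}m_iv^i$ is a convex combination of $p,v^1,\dots,v^l$ with positive coefficients. Like $y$, it is therefore interior to $P$. Its coefficient at $p$ is $(1+m)\beta_0$, contradicting maximality.

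Let $c_i=1/(t_i+1)$, and suppose that $g$ is the first index with $\sum_{i=1}^g\beta_i>\sum_{i=1}^gc_i$. By (\ref{ps}) and (\ref{syl}), $\prod_{i=1}^g\beta_i<\prod_{i=1}^gc_i$. On the other hand, $\sum_{i=j}^g(c_i-\beta_i)<0$ for all $1\le j\le g$, and $1/\beta_i$ is nondecreasing. Summation by parts gives
\[
\sum_{i=1}^g\ln\frac{c_i}{\beta_i}\le\sum_{i=1}^g\frac{c_i-\beta_i}{\beta_i}<0,
\]
a contradiction. Hence $\beta_0\ge1-\sum_{i=1}^lc_i\ge1/t_{d+1}$.
\end{proof}

The next proof lifts an integral point from a projection, an approach that is also behind the volume bounds of \cite{aww11,nz}.

\begin{lemma}\label{lem:vol}
Suppose that no lattice projection of $B$ is lattice-free. Then there is a lattice projection $A:\R^n\to\R^{n-1}$ with $(n-1)!\vol(AB)\le(n!)^2t_n$.
\end{lemma}

\begin{proof}
Let $\lambda_1\le\dots\le\lambda_n$ be the successive minima of $B-B$. They are attained by linearly independent integral vectors $u^i=\lambda_i(q^i-p^i)$ with $p^i,q^i\in B$. Fix $j$, and let $\sigma=\lambda_1+\dots+\lambda_j$ and $p=\sum_{i\le j}\lambda_ip^i/\sigma$. We claim that $\sigma\ge1/t_{n-j+1}$.

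Suppose not. Then there is $x\in\inte B$ such that $\sigma p+(1-\sigma)x+\operatorname{span}\{u^1,\dots,u^j\}$ contains an integral point. This is trivial for $j=n$. For $j<n$ it follows from Lemma \ref{lem:deep}, applied to the lattice projection of $B$ along this span. Subtracting integer multiples of the $u^i$, we find $\theta_i\in[0,1)$ such that
\[
\sigma p+(1-\sigma)x+\sum_{i\le j}\theta_iu^i=(1-\sigma)x+\sum_{i\le j}\lambda_i\bigl((1-\theta_i)p^i+\theta_iq^i\bigr)
\]
is integral. This point is interior to $B$, a contradiction.

The claim gives $1/\lambda_j\le j\,t_{n-j+1}$. Let $A$ be a lattice projection along the primitive vector $u^1$. The polytope $B$ has a chord equal to $u^1/\lambda_1$, so Steiner symmetrization gives $\vol(AB)\le n\lambda_1\vol(B)$. Minkowski's second theorem and $\vol(B-B)\ge2^n\vol(B)$ give $\lambda_1\cdots\lambda_n\vol(B)\le1$. Therefore
\[
(n-1)!\vol(AB)\le\frac{n!}{\lambda_2\cdots\lambda_n}\le(n!)^2\,t_1\cdots t_{n-1}\le(n!)^2t_n .\qedhere
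\]
\end{proof}

\subsection{Separating an integral point}

Effective bounds for supporting functionals at an integral point also appear in toric geometry; see Ambro \cite{amb2}. We need one in terms of the volume of a projection.

\begin{lemma}\label{lem:sep}
Let $A:\R^n\to\R^{n-1}$ be a lattice projection and let $N=(n-1)!\vol(AB)$. For every $z\in\Z^n$ there is a nonzero $a\in\Z^n$ with $a\cdot z\le\min_Ba\cdot x$ and $\width(a)\le(n+1)N$.
\end{lemma}

\begin{proof}
We may assume that $z=0$ and that $A$ deletes the last coordinate. If $0\notin\inte AB$, take the primitive inner normal of a facet of $AB$ that weakly separates $0$ from $AB$. Its width is at most $N$, because $AB$ contains an integral simplex of that lattice height over the facet.

Otherwise the line $\R e_n$ meets $\inte B$, and it does so between two consecutive integral points. After a reflection, these are $ce_n$ and $(c+1)e_n$ with $c\ge0$. A vector $a$ that works for $ce_n$ has $a_n>0$, so it also works for $0$. We may therefore assume that $B\cap\R e_n\subseteq[0,e_n]$.

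Let $p$ be the centroid of $B$, and consider the linear program
\[
\theta=\max\{a\cdot p:\ a_n=1,\ a\cdot v\ge0\text{ for all vertices }v\text{ of }B\}.
\]
It is feasible because $0\notin\inte B$, and bounded because $0\in\inte AB$. An optimal basis gives a solution $a^*$, vertices $v^1,\dots,v^{n-1}$ with $a^*\cdot v^i=0$ and linearly independent projections, and multipliers $\gamma_i\ge0$ such that
\[
p+\sum_i\gamma_iv^i=\theta e_n .
\]
Let $\gamma=1+\sum_i\gamma_i$. Then $(\theta/\gamma)e_n\in B$, so $\theta\le\gamma$.

Let $D=|\det(Av^1,\dots,Av^{n-1})|$. By Cramer's rule, $a=Da^*$ is integral. Since $Ap=-\sum_i\gamma_iAv^i$, the simplex $\conv\{Ap,Av^1,\dots,Av^{n-1}\}\subseteq AB$ has volume $\gamma D/(n-1)!$. Hence $a\cdot p=\theta D\le\gamma D\le N$. Finally, the centroid of a convex body in $\R^n$ satisfies $\width(a)\le(n+1)(a\cdot p-\min_Ba\cdot x)$, and the minimum is nonnegative.
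\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:onesplit}]
We use induction on $n$, the case $n=1$ being trivial. If some lattice projection of $B$ is lattice-free, apply the induction hypothesis to it and take the preimage of the split.

Otherwise let $W=(n+1)(n!)^2t_n$, and let $\|\cdot\|$ be the norm with unit ball $B-B$. Its dual norm is $\width(\cdot)$.

Suppose first that $\|f-z\|\le1/(2W)$ for some $z\in\Z^n$. Lemmas \ref{lem:vol} and \ref{lem:sep} give a nonzero $a\in\Z^n$ with $\width(a)\le W$ and $a\cdot(x-z)\ge0$ on $B$. Then $a\cdot(f-z)\le1/2$. So the split $\{0\le a\cdot(x-z)\le1\}$ contains $B(f,1/(2W))$.

Suppose now that $\|f-z\|>1/(2W)$ for all $z\in\Z^n$. By John's theorem, there is a Euclidean norm with $|x|\le\|x\|\le\sqrt n\,|x|$. Then $\width(a)\le|a|_*$, and H\aa stad's theorem gives a nonzero $a\in\Z^n$ with
\[
\frac{\dist(a\cdot f,\Z)}{\width(a)}\ge\varepsilon',\qquad\text{where }\ \varepsilon'=\frac1{2W\sqrt n\,(6n^2+1)}.
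\]
The split with normal $a$ that contains $f$ also contains $B(f,\varepsilon')$.

Since $2(n+1)\sqrt n\,(6n^2+1)\le14n^4$ for $n\ge2$, the theorem follows in both cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{amb} F. Ambro, Variation of log canonical thresholds in linear systems, \emph{Int. Math. Res. Not.} (2016), 4418--4448.

\bibitem{amb2} F. Ambro, Mld versus lct near zero, arXiv:2506.18507 (2025).

\bibitem{alww} K. Andersen, Q. Louveaux, R. Weismantel and L. Wolsey, Inequalities from two rows of a simplex tableau, \emph{Proc. IPCO 2007}, LNCS 4513, 1--15.

\bibitem{aww09} K. Andersen, C. Wagner and R. Weismantel, On an analysis of the strength of mixed-integer cutting planes from multiple simplex tableau rows, \emph{SIAM J. Optim.} 20 (2009), 967--982.

\bibitem{ave} G. Averkov, On the size of lattice simplices with a single interior lattice point, \emph{SIAM J. Discrete Math.} 26 (2012), 515--526.

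\bibitem{abp} G. Averkov, A. Basu and J. Paat, Approximation of corner polyhedra with families of intersection cuts, \emph{SIAM J. Optim.} 28 (2018), 904--929.

\bibitem{akn} G. Averkov, J. Kr\"umpelmann and B. Nill, Largest integral simplices with one interior integral point: solution of Hensley's conjecture and related results, \emph{Adv. Math.} 274 (2015), 118--166.

\bibitem{aww11} G. Averkov, C. Wagner and R. Weismantel, Maximal lattice-free polyhedra: finiteness and an explicit description in dimension three, \emph{Math. Oper. Res.} 36 (2011), 721--742.

\bibitem{bal} E. Balas, Intersection cuts: a new type of cutting planes for integer programming, \emph{Oper. Res.} 19 (1971), 19--39.

\bibitem{bar} A. Barvinok, \emph{A Course in Convexity}, American Mathematical Society, 2002.

\bibitem{bbcm} A. Basu, P. Bonami, G. Cornu\'ejols and F. Margot, On the relative strength of split, triangle and quadrilateral cuts, \emph{Math. Program.} 126 (2011), 281--314. Statement numbers refer to arXiv:1701.06536.

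\bibitem{bccz} A. Basu, M. Conforti, G. Cornu\'ejols and G. Zambelli, Maximal lattice-free convex sets in linear subspaces, \emph{Math. Oper. Res.} 35 (2010), 704--720.

\bibitem{dpw} A. Del Pia and R. Weismantel, On convergence in mixed integer programming, \emph{Math. Program.} 135 (2012), 397--412.

\bibitem{dl} S. Dey and Q. Louveaux, Split rank of triangle and quadrilateral inequalities, \emph{Math. Oper. Res.} 36 (2011), 432--461.

\bibitem{goe} M. Goemans, Worst-case comparison of valid inequalities for the TSP, \emph{Math. Program.} 69 (1995), 335--349.

\bibitem{has} J. H\aa stad, Dual vectors and lower bounds for the nearest lattice point problem, \emph{Combinatorica} 8 (1988), 75--81.

\bibitem{hen} D. Hensley, Lattice vertex polytopes with interior lattice points, \emph{Pacific J. Math.} 105 (1983), 183--191.

\bibitem{lov} L. Lov\'asz, Geometry of numbers and integer programming, in \emph{Mathematical Programming: Recent Developments and Applications}, Kluwer, 1989, 177--201.

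\bibitem{nz} B. Nill and G. M. Ziegler, Projecting lattice polytopes without interior lattice points, \emph{Math. Oper. Res.} 36 (2011), 462--467.

\bibitem{pik} O. Pikhurko, Lattice points in lattice polytopes, \emph{Mathematika} 48 (2001), 15--24.

\bibitem{sou} K. Soundararajan, Approximating 1 from below using $n$ Egyptian fractions, arXiv:math/0502247 (2005).

\end{thebibliography}

\end{document}
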